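# Sharp Convergence Exponents of the Proximal Alternating Direction Method for Singular or Inconsistent Covariance Adjustment Problems with a Closest Pair

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the proximal alternating direction method for projecting a matrix onto the intersection of the positive semidefinite cone and a nonempty polyhedron. Xu, Zhang, Huang, and Yang proved its convergence under Slater's condition for proximal parameters $r,s>-1/2$. We assume neither Slater's condition nor consistency of the constraints. For a penalty parameter $\beta>0$ and $r,s>-1/2-\beta/4$, the primal iterates converge if and only if the distance between the two sets is attained. The error of the last iterate is then $O(k^{-1/(2^{d+2}-2)})$, where $d$ is the singularity degree of the suitably shifted constraints. An extra factor $\sqrt{\log k}$ appears when the constraints are inconsistent and $d=0$. For every $d$ and every admissible $(\beta,r,s)$, the exponent is the best possible over matrices of arbitrary order. The bounds on $r$ and $s$ cannot be lowered.

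## 1. Introduction

The least squares covariance adjustment problem is
$$\min_X\Big\{\tfrac12\|X-C\|^2 \;\Big|\; X\in S_+^n\cap S_B\Big\}.\tag{1}$$
Here $C\in R^{n\times n}$ is symmetric, $\|\cdot\|$ is the Frobenius norm, and $S^n_+$ is the cone of symmetric positive semidefinite matrices. The set $S_B\subset R^{n\times n}$ is a nonempty polyhedron defined by linear equations and inequalities with symmetric coefficient matrices.

Problem (1) includes the nearest correlation matrix problem [2]. The alternating direction method (ADM) suits it because the two sets are handled separately [3]. Xu, Zhang, Huang, and Yang [1, Theorem 5] showed that, under Slater's condition, the proximal ADM converges for every penalty parameter $\beta>0$ and all proximal parameters $r,s>-1/2$.

Indefinite proximal terms were later studied for general problems by Li, Sun, and Toh [4] and by He, Ma, and Yuan [5]. The closest parameter range known to us is that of Ma, Cai, Jiang, and Han [6]. For (1), their tight condition reads $r=0$, $s>-1/2-\beta/4$, and the more general criterion in [6, Lemma 2.3] needs $r\ge-1/2$. These results assume that a Lagrange multiplier exists, as does the linear convergence theory of [7].

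Prescribed entries of a covariance matrix may force it to be singular, or may contradict each other. Multipliers then need not exist. For the classical ADM, Ryu, Liu, and Yin [8] obtain asymptotic feasibility and convergence of averaged objective values on feasible problems with no duality gap. The convergence theorems for Douglas–Rachford type iterates in [9, 10] assume that an optimality system, possibly shifted, is solvable. Dykstra's algorithm, a different method, converges whenever the distance between the sets is attained [11]. Rates in terms of the singularity degree are known for methods that seek only some feasible point [12, 13].

In this paper we assume only that
$$\beta>0,\qquad r>-\frac12-\frac\beta4,\qquad s>-\frac12-\frac\beta4 .\tag{2}$$
We prove that the primal iterates converge exactly when the distance between $S_+^n$ and $S_B$ is attained. In that case the last iterate has error $O(k^{-\gamma_d})$, where
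$$\gamma_d=\frac1{2^{d+2}-2}$$
and $d$ is the singularity degree defined in Section 3. For inconsistent constraints with $d=0$, our bound has an additional factor $\sqrt{\log k}$. We also prove that no larger exponent is valid for all instances of degree $d$ and arbitrary order $n$. In particular, Slater's condition alone guarantees no exponent above $1/2$.

Section 2 recalls the method. Section 3 converts (1) to a consistent problem and introduces a dual gap. Section 4 proves convergence and the rates. Section 5 gives the examples that show sharpness, and Section 6 concludes.

## 2. Proximal Alternating Direction Method

Let $P_S$ and $N_S$ denote the projection onto a closed convex set $S$ and its normal cone. Following [1], write (1) as
$$\min\Big\{\tfrac12\|X-C\|^2+\tfrac12\|Y-C\|^2\;\Big|\;X=Y,\ X\in S_+^n,\ Y\in S_B\Big\}.\tag{3}$$
From an arbitrary $w^0=(X^0,Y^0,\Lambda^0)$, the proximal ADM generates $w^k=(X^k,Y^k,\Lambda^k)$ by
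$$\begin{aligned}
X^{k}&=P_{S^n_+}\Big(\frac{C+rX^{k-1}+\beta Y^{k-1}+\Lambda^{k-1}}{1+\beta+r}\Big),\\
Y^{k}&=P_{S_B}\Big(\frac{C+\beta X^{k}+sY^{k-1}-\Lambda^{k-1}}{1+\beta+s}\Big),\\
\Lambda^{k}&=\Lambda^{k-1}-\beta(X^{k}-Y^{k}).
\end{aligned}\tag{4}$$
The denominators must be positive, which holds under (2). Put $p^k=X^k-X^{k-1}$ and $q^k=Y^k-Y^{k-1}$. Given the third line of (4), the first two are equivalent to
$$C-X^k+\Lambda^k-\beta q^k-rp^k\in N_{S^n_+}(X^k),\qquad C-Y^k-\Lambda^k-sq^k\in N_{S_B}(Y^k).\tag{5}$$
The KKT system of (3) is
$$C-X+\Lambda\in N_{S^n_+}(X),\qquad C-Y-\Lambda\in N_{S_B}(Y),\qquad X=Y.\tag{6}$$
We do not assume that (6) has a solution.

We write $f\lesssim g$ if $f$ is at most a positive constant times $g$, with the constant independent of the iteration indices. In Lemmas 2–4 the constants depend only on $\beta,r,s$.

## 3. Converting Problem (1) to a Consistent Problem

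A *closest pair* is a minimizer of $\|X-Y\|$ over $S^n_+\times S_B$. One exists if (1) is feasible. One also exists if the trace is bounded above on $S_B$, for example when the diagonal is prescribed, because minimizing sequences are then bounded. Up to and including Lemma 5, we assume (2) and the existence of a closest pair.

All closest pairs have the same difference $v=X-Y$, the element of least norm in $S^n_+-S_B$. Define
$$X^*=P_{S^n_+\cap(S_B+v)}(C+v/2),\qquad Y^*=X^*-v,\qquad c=C+v/2-X^* .\tag{7}$$
Then $(X^*,Y^*)$ minimizes the objective of (3) among all closest pairs. If (1) is feasible, then $v=0$ and $X^*=Y^*$ is its solution. Since $(X^*,Y^*)$ is a closest pair,
$$\langle v,X-X^*\rangle\ge0\ge\langle v,Y-Y^*\rangle\qquad(X\in S^n_+,\ Y\in S_B).\tag{8}$$
The set $S_B$ is invariant under adding skew-symmetric matrices. Hence (8) shows that $v$ is symmetric, $v\succeq0$, and $\langle v,X^*\rangle=0$.

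Let $F_0=S^n_+\cap v^\perp$ and $\mathcal P=(S_B+v)\cap v^\perp$. By (8), $F_0\cap\mathcal P=S^n_+\cap(S_B+v)$. Adapting Sturm [14], we define the *singularity degree* as the least $d\ge 0$ for which there are symmetric $Z_1,\dots,Z_d$ with
$$\langle Z_i,\cdot\rangle\ge0\text{ on }F_{i-1},\qquad \langle Z_i,\cdot\rangle\le0\text{ on }\mathcal P,\qquad F_i=F_{i-1}\cap Z_i^\perp,\qquad \operatorname{ri}F_d\cap\mathcal P\ne\emptyset .$$
Each $F_i$ equals $\{X\in S^n_+\mid X=\Pi_iX\Pi_i\}$ for an orthogonal projector $\Pi_i$, and $F_i\cap \mathcal P=F_0\cap\mathcal P$.

If $\operatorname{ri}F_{i-1}$ misses the polyhedron $\mathcal P$, some hyperplane separates the two sets without containing $F_{i-1}$ [15, Theorem 20.2]. Its normal is a valid $Z_i$ and lowers the rank of the projector. Thus $d\le n$. For a feasible problem, $d=0$ means that $S_B$ contains a symmetric positive definite matrix.

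The following lemma is a form of Sturm's error bound [14], and the proof follows his argument.

**Lemma 1.** *Let $h=2^{-d}$. For $(X,Y)$ in any bounded subset of $F_0\times\mathcal P$,*
$$\langle c,X+Y-2X^*\rangle\lesssim\|X-Y\|^h .$$

*Proof.* Let $M\in S^n_+$ and let $\Pi$ be an orthogonal projector. Summing $M_{ij}^2\le M_{ii}M_{jj}$ in a basis that diagonalizes $\Pi$ gives
$$\|M-\Pi M\Pi\|^2\le2\operatorname{Tr}(M)\operatorname{Tr}((I-\Pi)M).\tag{9}$$
Put $X_i=\Pi_iX\Pi_i$. The matrix $\Pi_{i-1}Z_i\Pi_{i-1}$ dominates a positive multiple of $\Pi_{i-1}-\Pi_i$. Hence
$$\operatorname{Tr}((I-\Pi_i)X_{i-1})\lesssim\langle Z_i,X_{i-1}\rangle\le\langle Z_i,X_{i-1}-Y\rangle .$$
By (9) and boundedness, $\|X_i-Y\|\lesssim\|X_{i-1}-Y\|^{1/2}$. Therefore $\|X_d-Y\|\lesssim\|X-Y\|^h$.

By (7), $c\in N_{F_d\cap\mathcal P}(X^*)$. Since the polyhedron $\mathcal P$ meets $\operatorname{ri}F_d$, we have $c=c_1+c_2$ with $c_1\in N_{F_d}(X^*)$ and $c_2\in N_{\mathcal P}(X^*)$ [15, Corollary 23.8.1]. Thus
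$$\langle c,Y-X^*\rangle\le\langle c_1,Y-X_d\rangle\lesssim\|X-Y\|^h.$$
Also $\langle c,X-Y\rangle\lesssim\|X-Y\|^h$, and the assertion follows. □

When $v=0$ and $d=0$, the same decomposition shows that $(X^*,X^*,c_1-c_2)$ solves (6).

We now shift the iterates. Let $\mathcal X=S^n_+-X^*$ and $\mathcal Y=S_B-Y^*$, and set
$$x^k=X^k-X^*,\qquad y^k=Y^k-Y^*,\qquad \lambda^k=\Lambda^k+(k\beta-\tfrac12)v,$$
$$a^k=c-x^k+\lambda^k-\beta q^k-rp^k,\qquad b^k=c-y^k-\lambda^k-sq^k.\tag{10}$$
For $k\ge1$, the iteration becomes
$$a^k-k\beta v\in N_{\mathcal X}(x^k),\qquad b^k+k\beta v\in N_{\mathcal Y}(y^k),\qquad \lambda^k=\lambda^{k-1}-\beta(x^k-y^k).\tag{11}$$
Write $u^k=(x^k,y^k)$, $\nu^k=(a^k,b^k)$, $g(x,y)=\beta\langle v,x-y\rangle$, and $g_k=g(u^k)$. By (8), $g\ge0$ on $\mathcal X\times\mathcal Y$, and $0\le-\beta\langle v,y^k\rangle\le g_k$ for $k\ge1$.

For any pair of matrices $\omega=(a,b)$, define $z(\omega)=c-(a+b)/2$, $\mu(\omega)=(a-b)/2$, and
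$$\Phi_k(\omega)=\sup_{u\in\mathcal X\times\mathcal Y}\{\langle\omega,u\rangle-kg(u)\},\qquad \varepsilon_k(\omega)=\Phi_k(\omega)+\|z(\omega)\|^2 .$$
The function $\Phi_k$ is convex, takes values in $[0,\infty]$, and is nonincreasing in $k$. By (11), the supremum defining $\Phi_k(\nu^k)$ is attained at $u^k$. We call $e_k=\varepsilon_k(\nu^k)$ the *dual gap*, and we note that
$$z^k:=z(\nu^k)=\tfrac12\big(x^k+y^k+rp^k+(\beta+s)q^k\big).\tag{12}$$

## 4. Main Results

Without a solution of (6), there is no fixed point with which to compare the iterates. We therefore compare them with an arbitrary pair $\omega$, and later let $\omega$ follow the iterates slowly.

Put $\rho=r+\frac12+\frac\beta4>0$ and $\sigma=s+\frac12+\frac\beta4>0$. For a given $\omega$, let
$$\tilde x^k=x^k-z(\omega),\quad \tilde y^k=y^k-z(\omega),\quad \tilde z^k=z^k-z(\omega),\quad \tilde\lambda^k=\lambda^k-\mu(\omega),\quad(\tilde a^k,\tilde b^k)=\nu^k-\omega .$$
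With $\xi^k=x^k-y^k$, define for $k\ge1$
$$\begin{aligned}
H_k={}&\frac1{2\beta}\Big\|\tilde\lambda^k-\frac\beta2\xi^k\Big\|^2+\frac\beta4\langle\tilde y^k,\tilde y^k-\xi^k\rangle+\frac{1+\rho}2\|\tilde x^k\|^2+\frac{1+\sigma}2\|\tilde y^k\|^2+\Big(\frac\beta8+\frac14+\frac\sigma2\Big)\|q^k\|^2,\\
D_k={}&\|\tilde x^k-\tfrac12p^k\|^2+\|\tilde y^k-\tfrac12q^k\|^2+\rho\|p^k\|^2+\sigma\|q^k\|^2,\\
L_k={}&kg_k-\langle\omega,u^k\rangle .
\end{aligned}$$
We display the argument $\omega$ only when needed. By (12) and $\rho,\sigma>0$,
$$\|\tilde x^k\|^2+\|\tilde y^k\|^2+\|\tilde z^k\|^2+\|p^k\|^2+\|q^k\|^2\lesssim D_k.\tag{13}$$

The next lemma uses the optimality conditions at two consecutive iterates, as in [5]. Its weights were chosen with the multiplier viewpoint of [16].

**Lemma 2.** *For every $\omega$ and $k\ge2$,*
$$H_k-H_{k-1}+D_k+e_k-\|z(\omega)\|^2-\|\tilde z^k\|^2+L_k+\tfrac12(L_k-L_{k-1}-g_{k-1})-\beta\langle v,q^k\rangle\le0.\tag{14}$$

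*Proof.* Let $\Delta$ denote the backward difference in $k$. We bound
$$T=\langle\tilde x^k+\tfrac12p^k,\tilde a^k\rangle+\langle\tilde y^k+\tfrac12q^k,\tilde b^k\rangle+\langle q^k,\Delta b^k\rangle$$
from both sides.

For the upper bound, drop the tildes and the index $k$. Write $\ell=\lambda/\beta$, $\hat x=x-p/2$, $\hat y=y-q/2$, and $q^-=q^{k-1}$. By (10) and (11),
$$a=\beta(\ell-q+\tfrac14p)-\hat x-\rho p,\qquad b=\beta(-\ell+\tfrac14q)-\hat y-\sigma q,\qquad\Delta\ell=-\xi .$$
The terms with the factor $\beta$ contribute $\beta$ times the sum of the following three expressions:
$$\begin{aligned}
\langle\xi+\tfrac12\Delta\xi,\ell\rangle&=-\Delta\big(\tfrac12\|\ell-\tfrac12\xi\|^2+\tfrac18\|\xi\|^2\big)-\tfrac14\|p-q\|^2,\\
\langle x+\tfrac12p,\tfrac14p-q\rangle+\tfrac14\langle y+\tfrac12q,q\rangle+\langle q,\xi\rangle&=\Delta\big(\tfrac18\|x\|^2-\tfrac38\|y\|^2\big)+\tfrac14\|p-q\|^2-\tfrac12\|q\|^2,\\
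\tfrac14\langle q,\Delta q\rangle&=-\tfrac18\Delta\|q\|^2+\tfrac12\|q\|^2-\tfrac18\|q+q^-\|^2 .
\end{aligned}$$
The remaining terms of $T$ are
$$\begin{aligned}
-\langle\hat x+p,\hat x+\rho p\rangle&=-\tfrac{1+\rho}2\Delta\|x\|^2-\|\hat x\|^2-\rho\|p\|^2,\\
-\langle\hat y+q,\hat y+\sigma q\rangle&=-\tfrac{1+\sigma}2\Delta\|y\|^2-\|\hat y\|^2-\sigma\|q\|^2,\\
-\langle q,\Delta\hat y+\sigma\Delta q\rangle&=-(\tfrac14+\tfrac\sigma2)\Delta\|q\|^2-\tfrac14\|q+q^-\|^2-\tfrac\sigma2\|\Delta q\|^2 .
\end{aligned}$$
Since $\|\xi\|^2-\|x\|^2+3\|y\|^2=2\langle y,y-\xi\rangle$, addition gives $T\le-\Delta H_k-D_k$.

For the lower bound, restore the notation. Since $u^k$ attains $\Phi_k(\nu^k)$ and $\tilde a^k+\tilde b^k=-2\tilde z^k$,
$$\langle\tilde x^k,\tilde a^k\rangle+\langle\tilde y^k,\tilde b^k\rangle=\Phi_k(\nu^k)+L_k+2\langle z(\omega),\tilde z^k\rangle=e_k-\|z(\omega)\|^2-\|\tilde z^k\|^2+L_k .$$
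Comparing $u^k$ with $u^{k-1}$ in the same supremum gives
$$\langle\Delta u^k,\nu^k-\omega\rangle\ge k\Delta g_k-\langle\omega,\Delta u^k\rangle=L_k-L_{k-1}-g_{k-1}.$$
Finally, monotonicity of $N_{\mathcal Y}$ gives $\langle q^k,\Delta b^k\rangle\ge-\beta\langle v,q^k\rangle$. Adding these three relations with weights $1,\frac12,1$ bounds $T$ from below and proves (14). □

When $\varepsilon_k(\omega)<\infty$, set
$$Q_k=\Phi_k(\omega)+L_k\ge0,\qquad V_k=H_k+\tfrac12Q_k+\tfrac12g_k-\beta\langle v,y^k\rangle .$$

**Lemma 3.** *There are $\kappa_1,\kappa_2>0$ such that, whenever $k\ge1$ and $\varepsilon_k(\omega)<\infty$,*
$$V_k\ge\kappa_1\big(\|\tilde x^k\|^2+\|\tilde y^k\|^2+\|\tilde\lambda^k\|^2\big)-\kappa_2\varepsilon_k(\omega).\tag{15}$$
*If $k\ge2$ and $\varepsilon_{k-1}(\omega)<\infty$, put $J_k=\varepsilon_{k-1}(\omega)-\varepsilon_k(\omega)\ge0$. Then $g_k\le Q_k+J_k$ and*
$$V_k-V_{k-1}+D_k+\tfrac12Q_k+e_k-\|\tilde z^k\|^2\le\varepsilon_k(\omega).\tag{16}$$

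*Proof.* In the abbreviated notation of the previous proof,
$$\begin{aligned}
H_k-\tfrac12\langle y,b\rangle={}&\tfrac1{2\beta}\|\lambda-\tfrac\beta2(\xi-y)\|^2+\tfrac{1+\rho}2\|x\|^2+\big(\|y\|^2-\tfrac14\langle y,q\rangle+\tfrac14\|q\|^2\big)\\
&+\tfrac\beta8\big(\|y\|^2-\langle y,q\rangle+\|q\|^2\big)+\tfrac\sigma2\big(\|y\|^2+\langle y,q\rangle+\|q\|^2\big).
\end{aligned}$$
This is a positive definite form in $(\tilde x^k,\tilde y^k,\tilde\lambda^k,q^k)$, and $\tilde b^k$ is linear in these variables.

Write $\omega=(\bar a,\bar b)$. By (11), $\langle y^k,b^k+k\beta v\rangle\ge0$. Testing $\Phi_k(\omega)$ at $(0,y^k)$ gives $\langle y^k,\bar b+k\beta v\rangle\le\Phi_k(\omega)$. Hence
$$\langle\tilde y^k,\tilde b^k\rangle\ge-\Phi_k(\omega)-\|z(\omega)\|\,\|\tilde b^k\| .$$
Young's inequality and $V_k\ge H_k$ now give (15).

Testing $\Phi_{k-1}(\omega)$ at $u^k$ gives $g_k\le Q_k+J_k$. Consequently,
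$$L_k-L_{k-1}-g_{k-1}=\Delta Q_k+J_k-g_{k-1}\ge\Delta Q_k+\Delta g_k-Q_k .$$
Substituting this and $L_k=Q_k-\Phi_k(\omega)$ into (14) gives (16). □

Comparison with earlier iterates is a known route to last-iterate bounds [17]. Here we compare with a moving average, which is used only in the analysis. For $\theta\in(0,1)$, let
$$\omega_1=\nu^1,\qquad\omega_k=(1-\theta)\omega_{k-1}+\theta\nu^k,\qquad E_k=\varepsilon_k(\omega_k),\qquad W_k=E_k+\theta V_k(\omega_k).$$

**Lemma 4.** *There is $\theta\in(0,1)$, depending only on $\beta,r,s$, such that $\|u^k\|^2\lesssim W_k$ for $k\ge1$ and, for $k\ge2$,*
$$\|\xi^k\|^2\lesssim W_{k-1}-W_k,\qquad W_k-E_k\lesssim W_{k-1}-W_k,\qquad E_k\le(1-\theta)E_{k-1}+\theta e_k .\tag{17}$$

*Proof.* Let $k\ge2$. Tildes and $D_k,Q_k,J_k$ refer to $\omega=\omega_{k-1}$. Since $\Phi_k$ is convex and $z(\cdot)$ is affine,
$$E_k\le(1-\theta)\varepsilon_k(\omega)+\theta e_k-\theta(1-\theta)\|\tilde z^k\|^2 .$$
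This proves the last inequality in (17) and shows inductively that $E_k$ is finite. Combining it with (16) cancels the term $\theta\|\tilde z^k\|^2$ and leaves
$$E_k+\theta V_k(\omega)\le W_{k-1}-J_k-\theta(D_k+\tfrac12Q_k)+\theta^2\|\tilde z^k\|^2.\tag{18}$$

Next replace $\omega$ by $\omega_k$ in $V_k$. The function $Q_k(\cdot)$ is convex, nonnegative, and zero at $\nu^k$, so it does not increase. In $H_k$, the matrices $\tilde x^k$ and $\tilde y^k$ are shifted by $-\theta\tilde z^k$, and $\tilde\lambda^k$ becomes
$$(1-\theta)\tilde\lambda^k+\tfrac\theta2\big(\xi^k+rp^k+(\beta-s)q^k\big).$$
By (13) and Young's inequality, there are constants $\kappa_3,\kappa_4$, independent of $\theta$, with
$$\begin{aligned}V_k(\omega_k)-V_k(\omega)&\le-\frac\theta{2\beta}\|\tilde\lambda^k\|^2+\kappa_3\theta\big(\|\tilde\lambda^k\|\sqrt{D_k}+D_k\big)\\&\le-\frac\theta{4\beta}\|\tilde\lambda^k\|^2+\kappa_4\theta D_k .\end{aligned}\tag{19}$$
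For sufficiently small $\theta$, relations (13), (18), and (19) give
$$W_{k-1}-W_k\ge J_k+\frac\theta2(D_k+Q_k)+\frac{\theta^2}{4\beta}\|\tilde\lambda^k\|^2 .$$
The first inequality in (17) follows from (13). For the second, (19) and $g_k\le Q_k+J_k$ give
$$V_k(\omega_k)\lesssim D_k+\|\tilde\lambda^k\|^2+Q_k+J_k.$$

Finally, require also $\theta\kappa_2\le\frac12$. Applying (15) at $\omega_k$ gives, for $k\ge1$,
$$W_k\ge\tfrac12\|z(\omega_k)\|^2+\theta\kappa_1\big(\|x^k-z(\omega_k)\|^2+\|y^k-z(\omega_k)\|^2\big),$$
so $\|u^k\|^2\lesssim W_k$. □

Fix this $\theta$. The sequence $\{W_k\}$ is nonnegative and nonincreasing, so $\{u^k\}$ is bounded. Summing the last two inequalities of (17) gives
$$K\|u^K\|^2\lesssim KW_K\le\sum_{k=1}^KW_k\lesssim1+\sum_{k=1}^Ke_k.\tag{20}$$
It remains to bound
$$M_K=1+\|\lambda^K\|^2+\sum_{k=1}^K(e_k+kg_k).$$

**Lemma 5.** *There are $\kappa_5,\kappa_6>0$ such that, for all $K\ge1$,*
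$$\kappa_5M_K\le\kappa_6+\sum_{k=1}^K\langle c,x^k+y^k\rangle.\tag{21}$$
*Moreover, $M_K\lesssim K^{1-2\gamma_d}$ if $d\ge1$ or $v=0$, and $M_K\lesssim1+\log K$ otherwise.*

*Proof.* Take $\omega=(c,c)$, so that $z(\omega)=\mu(\omega)=0$ and $L_k=kg_k-\langle c,x^k+y^k\rangle$. Since $\{u^k\}$ is bounded, $L_K$ and $H_K-\|\lambda^K\|^2/(4\beta)$ are bounded below. Summing (14) therefore gives
$$\frac{\|\lambda^K\|^2}{4\beta}+\sum_{k=2}^K\Big(D_k+\Phi_k(\nu^k)+(k-\tfrac12)g_k\Big)\le O(1)+\sum_{k=2}^K\langle c,x^k+y^k\rangle .$$
By (13), $e_k\lesssim D_k+\Phi_k(\nu^k)$. This proves (21).

We next move the iterates into $F_0\times\mathcal P$. Since $\beta\langle v,X^k\rangle\le g_k$, (9) shows that $X^k$ is within $O(\sqrt{g_k})$ of $\Pi_0X^k\Pi_0\in F_0$. Hoffman's theorem [18] bounds the distance to a nonempty polyhedron by a constant times the violation of its constraints. So $Y^k+v$ is within $O(g_k)=O(\sqrt{g_k})$ of a point of $\mathcal P$.

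Apply Lemma 1 to the averages of these nearby points over $1\le k\le K$. Put
$$\Gamma_K=\|\lambda^K-\lambda^0\|+\sum_{k=1}^K\sqrt{g_k}.$$
We have $\beta\sum_{k=1}^K\xi^k=\lambda^0-\lambda^K$ and $\Gamma_K=O(K)$. Hence (21) yields
$$M_K\lesssim1+K^{1-h}\Gamma_K^h.\tag{22}$$

Suppose $d=0$, so that $h=1$. If $v=0$, then $\Gamma_K\lesssim\sqrt{M_K}$, and $M_K$ is bounded. If $v\ne0$, the Cauchy–Schwarz inequality gives $\Gamma_K\lesssim\sqrt{(1+\log K)M_K}$, and so $M_K\lesssim1+\log K$.

Suppose $d\ge1$. Put
$$\alpha=\frac{1-h}{2-h}=\frac12-\gamma_d>0,\qquad B_K=\max_{1\le j\le K}j^{-\alpha}\sqrt{M_j}\ge1 .$$
The Cauchy–Schwarz inequality gives $\sum_{j/2<k\le j}\sqrt{g_k}\le\sqrt{2M_j}$. Summing over $j=\lfloor K/2^i\rfloor\ge1$ gives $\Gamma_K\lesssim B_KK^\alpha$. Since $1-h+h\alpha=2\alpha$, (22) implies $M_K\lesssim B_K^hK^{2\alpha}$. As $B_K$ is nondecreasing, it follows that $B_K^2\lesssim B_K^h$. Thus $B_K$ is bounded. □

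We can now state the main convergence result.

**Theorem 6.** *Let $S_B\neq\emptyset$, let (2) hold, and let $\{w^k\}$ be generated by (4) from any starting point.*

1. *The sequence $\{(X^k,Y^k)\}$ converges if and only if a closest pair exists.*
2. *If a closest pair exists, the limit is the pair $(X^*,Y^*)$ in (7). With $d$ the singularity degree,*
$$\|X^k-X^*\|+\|Y^k-Y^*\|=\begin{cases}O\big(k^{-1/(2^{d+2}-2)}\big)&\text{if (1) is feasible or }d\ge1,\\[2pt] O\big(\sqrt{(\log k)/k}\,\big)&\text{if (1) is infeasible and }d=0.\end{cases}$$
3. *If (6) has a solution, in particular under Slater's condition, then $\{w^k\}$ converges to a solution of (6), and the error above is $o(k^{-1/2})$. If a closest pair exists but (6) has no solution, then $\|\Lambda^k\|\to\infty$.*

*Proof.* If a closest pair exists, (20) gives $\|u^K\|^2\lesssim W_K\lesssim M_K/K$. Lemma 5 then proves assertion 2.

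Conversely, suppose $(X^k,Y^k)\to(X,Y)$. Then $\Lambda^k/k\to-\beta(X-Y)$. Dividing (5) by $k\beta$ and passing to the limit gives $Y-X\in N_{S^n_+}(X)$ and $X-Y\in N_{S_B}(Y)$. So $(X,Y)$ is a closest pair, which proves assertion 1.

Suppose that a closest pair exists and that $\{\Lambda^k\}$ has a cluster point $\Lambda^\infty$. Since $\Lambda^k/k\to-\beta v$, we have $v=0$. Passing to the limit in (5) shows that $(X^*,X^*,\Lambda^\infty)$ solves (6). This proves the last claim of assertion 3.

Finally, suppose that (6) is solvable. Then $v=0$, and every solution has the form $w^*=(X^*,X^*,\Lambda^*)$. The pair $\omega^*=(c+\Lambda^*,c-\Lambda^*)$ satisfies $\varepsilon_k(\omega^*)=0$. Lemma 3 at $\omega^*$ gives
$$\kappa_1\|w^k-w^*\|^2\le V_k\quad(k\ge1),\qquad V_k+D_k+\Phi_k(\nu^k)\le V_{k-1}\quad(k\ge2).\tag{23}$$
Thus $\sum e_k<\infty$, and $\sum W_k<\infty$ by (20). Since $W_k$ is nonincreasing, $W_k=o(1/k)$.

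By (23), $\{\Lambda^k\}$ is bounded, so we may take $\Lambda^*$ to be one of its cluster points. Then $V_k\to0$ along a subsequence, and by monotonicity along the whole sequence. Hence $w^k\to w^*$. □

## 5. Examples Showing Sharpness

We first show that (2) cannot be weakened, even under Slater's condition.

**Example 7.** Let $n=1$ and $\beta>0$, and assume that the denominators in (4) are positive.

Suppose $r\le-\frac12-\frac\beta4$, and put $\kappa=-(1+\frac\beta2+2r)\ge0$. Take $C=1$, $S_B=\{1\}$, and
$$X^k=1+(-1)^k,\qquad Y^k=1,\qquad\Lambda^k=-\kappa-\tfrac\beta2(-1)^k .$$
The first expression in (5) equals $\kappa((-1)^k-1)$, and the second inclusion is automatic.

Suppose $s\le-\frac12-\frac\beta4$, and put $\kappa=-(1+\frac\beta2+2s)\ge0$. Take $C=-\beta$, $S_B=(-\infty,1]$, and
$$X^k=0,\qquad Y^k=(-1)^k,\qquad\Lambda^k=-\beta-\kappa+\tfrac\beta2(-1)^k .$$
The two expressions in (5) equal $-2\beta-\kappa-\frac{3\beta}2(-1)^k<0$ and $\kappa(1+(-1)^k)$.

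In both cases (5) and the multiplier update hold, so (4) has a cycle of period two.

**Example 8.** Fix $d\ge0$ and $m\ge2$, and let $n=2(m+d)$. Let $S_B$ consist of the matrices whose symmetric part is block diagonal with blocks
$$U_i=\begin{pmatrix}\pi_i&\phi_i\\\phi_i&\psi_i\end{pmatrix}\ (1\le i\le m),\qquad R_j=\begin{pmatrix}1&\eta_j\\\eta_j&\zeta_j\end{pmatrix}\ (1\le j\le d),$$
subject to $\psi_i=\phi_{i+1}$ for $i<m$ and to the following conditions:

- if $d=0$, then $\phi_1=0$;
- if $d\ge1$, then $\phi_1=\eta_1$, $\zeta_j=\eta_{j+1}$ for $j<d$, and $\zeta_d=0$.

Let $C$ be block diagonal. Its $U$-blocks are $\operatorname{diag}(-1,0)$, its block $R_1$ is $\left(\begin{smallmatrix}1&1\\1&0\end{smallmatrix}\right)$, and its other $R$-blocks are $\operatorname{diag}(1,0)$. The chain of $R$-blocks is modeled on Sturm's example [14]. The $U$-blocks serve to turn a small dual gap into a comparatively large primal error.

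Feasibility forces $\eta_j=\zeta_j=0$. Hence $v=0$, the solution $X^*$ has blocks $U_i=0$ and $R_j=\operatorname{diag}(1,0)$, and
$$\langle c,X-X^*\rangle=2\eta_1-\sum_i\pi_i,\tag{24}$$
where $\eta_1$ is omitted if $d=0$.

For $d\ge1$, the functionals $\zeta_d,\ \zeta_{d-1}-\eta_d,\ \dots,\ \zeta_1-\eta_2$ serve as $Z_1,\dots,Z_d$. For every $d\ge0$, a point of $\operatorname{ri}F_d\cap S_B$ is obtained by taking $R_j=\operatorname{diag}(1,0)$, $\pi_i=2$, $\psi_i=1$, $\phi_1=0$, and $\phi_i=1$ for $i\ge2$. So the singularity degree is at most $d$.

**Theorem 9.** *Let (2) hold, let $d\ge0$, and let $\gamma>\gamma_d$. There are a feasible instance of (1) of singularity degree $d$ and a starting point such that*
$$\limsup_{k\to\infty}k^{\gamma}\big(\|X^k-X^*\|+\|Y^k-Y^*\|\big)=\infty .$$
*There is also such an instance that is infeasible and has a closest pair. The order $n$ depends on $d$ and $\gamma$.*

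*Proof.* If $d\ge1$, we may assume $\gamma<\gamma_{d-1}$. Use Example 8 with $m$ so large that $(2-2^{1-m})\gamma>2\gamma_d$. We use a symmetric block diagonal starting point, so all iterates have this form. Superscripts $k$ on block entries refer to $X^k$. Put
$$\tau_k=\|u^k\|+\|u^{k-1}\|,\qquad\delta_k=\|X^k-Y^k\| .$$
By (17) and the Cauchy–Schwarz inequality,
$$\sum_{j<k\le2j}\delta_k\lesssim\sqrt{jW_j}.\tag{25}$$

*Step 1: an estimate for the $U$-blocks.* By (11), $N=-a^k$ satisfies $N\succeq0$ and $NX^k=0$. Moreover, $N=2z^k-2c+b^k$, where $\|z^k\|\lesssim\tau_k$ and $b^k$ is orthogonal to every direction of the affine set $S_B$.

Let $N^{(i)}$ be the $i$th $U$-block of $N$. Use the directions that vary $\pi_i$, or $\psi_m$, or $\psi_i$ and $\phi_{i+1}$ together. They give
$$N^{(i)}_{11}=2+O(\tau_k),\qquad N^{(m)}_{22}=O(\tau_k),\qquad N^{(i)}_{22}+2N^{(i+1)}_{12}=O(\tau_k)\quad(i<m).$$
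Hence $1\le N^{(i)}_{11}\le3$ whenever $\tau_k\le\bar\tau$, where $\bar\tau\in(0,1]$ depends only on $\beta,r,s$. For such $k$, use $(N^{(i)}_{12})^2\le N^{(i)}_{11}N^{(i)}_{22}$ and downward induction on $i$. Together with $NX^k=0$, this gives
$$|N^{(i)}_{12}|\lesssim\tau_k^{2^{-(m-i+1)}},\qquad N^{(i)}_{11}\phi^k_i+N^{(i)}_{12}\psi^k_i=0.\tag{26}$$
Thus $|\phi_i^k|\le|N_{12}^{(i)}|\psi_i^k$. Also $\psi^k_m\le\tau_k$, and $\psi^k_i\le|\phi^k_{i+1}|+2\delta_k$ for $i<m$. A second downward induction gives
$$|\phi^k_1|+\psi^k_1\lesssim\delta_k+\tau_k^{2-2^{1-m}}.\tag{27}$$

*Step 2: the case $d=0$.* Here $(0,0,C)$ solves (6). Start from $X^0=Y^0=0$, and obtain $\Lambda^0$ from $C$ by putting $t>0$ in the two off-diagonal positions of the first block. By (23) and continuity of the first iteration, $\sup_k\tau_k\to0$ as $t\to0$. Fix $t$ so small that, for all $k\ge1$,
$$\tau_k\le\min\Big\{\bar\tau,\frac1{4(\beta+|r|)}\Big\}.$$

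Let $\chi_k$ be the $(1,2)$ entry of $\Lambda^k$. The same entry of $Y^k$ is zero, so
$$\chi_k=\chi_{k-1}-\beta\phi_1^k,\qquad -N^{(1)}_{12}=\chi_{k-1}+r\phi_1^{k-1}-(1+\beta+r)\phi_1^k.\tag{28}$$
By (26), $\phi^k_1=f_k(\chi_{k-1}+r\phi_1^{k-1})$ for some $f_k\in[0,\psi^k_1]$.

We claim that $\chi_k>0$ and $|r\phi_1^k|\le\chi_k$ for all $k$. This holds for $k=0$. If it holds for $k-1$, then $0\le\phi_1^k\le2f_k\chi_{k-1}$, and therefore
$$\chi_k\ge(1-2\beta f_k)\chi_{k-1}\ge\tfrac12\chi_{k-1}\ge|r\phi^k_1|.\tag{29}$$

Now suppose $\|u^k\|=O(k^{-\gamma})$. Both $\mathcal X$ and $\mathcal Y$ are cones, so $\Phi_k(\nu^k)=0$ and $e_k=\|z^k\|^2=O(k^{-2\gamma})$. The last inequality of (17) gives $E_k=O(k^{-2\gamma})$. The second one gives $W_k\le\kappa W_{k-1}+(1-\kappa)E_k$ for some $\kappa\in(0,1)$, so $W_k=O(k^{-2\gamma})$.

Since $\gamma>1/2$, (25) yields $\sum\delta_k<\infty$. By (27) and the choice of $m$, $\sum f_k<\infty$. Then (29) gives $\inf_k\chi_k>0$. But (26) and (28) imply $\chi_k\to0$, a contradiction.

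*Step 3: the case $d\ge1$.* Take any symmetric block diagonal starting point, and suppose $\|u^k\|=O(k^{-\gamma})$. Recall that $\alpha=\frac12-\gamma_d>0$. By (20) and Lemma 5, $W_j\lesssim j^{-2\gamma_d}$. So (25) gives $\sum_{k\le K}\delta_k\lesssim K^\alpha$.

Since $\pi_i^k\ge0$ and $|\eta_1^k-\phi_1^k|\le2\delta_k$, relations (24) and (27) give, for large $k$,
$$\langle c,x^k+y^k\rangle\lesssim\delta_k+k^{-(2-2^{1-m})\gamma}.$$
By (21) and the choice of $m$, $M_K=o(K^{2\alpha})$. In particular,
$$\|a^K\|=o(K^\alpha),\qquad\sum_{k\le K}e_k=o(K^{2\alpha}).\tag{30}$$

We contradict (30) by testing $\Phi_k$ at a nearly feasible pair. Let $l_1=1$ and $l_{i+1}=ml_i^2$. For $0<t\le1$, let $X(t)$ have the block entries
$$\pi_i=t/m,\qquad\phi_i=l_it,\qquad\psi_i=l_{i+1}t,\qquad\eta_j=t^{2^{j-1}},\qquad\zeta_j=t^{2^j}.$$
Every block has positive diagonal and zero determinant, so $X(t)\succeq0$. Replacing $\zeta_d$ by $0$ gives a matrix $Y(t)\in S_B$.

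Put $x=X(t)-X^*$ and $y=Y(t)-X^*$. Then $\|y\|\lesssim t$, $\|x-y\|=t^{2^d}$, and $\langle c,y\rangle=t$. Consequently,
$$e_k\ge\langle a^k,x\rangle+\langle b^k,y\rangle=2\langle c-z^k,y\rangle+\langle a^k,x-y\rangle\ge t\big(2-O(\|z^k\|)-\|a^k\|t^{2^d-1}\big).$$
Choose $t=k^{-2\gamma_d}$, so that $t^{2^d-1}=k^{-\alpha}$. Since $z^k\to0$, the first part of (30) gives $e_k\ge k^{-2\gamma_d}=k^{2\alpha-1}$ for large $k$. This contradicts the second part of (30).

The singularity degree is exactly $d$, since a smaller degree would give $\|u^k\|=O(k^{-\gamma})$ by Theorem 6.

*Step 4: infeasible instances.* Append a $1\times1$ diagonal block that is constrained to equal $-1$ in $S_B$, and border $C$ and the starting point with zeros. Then $v$ has a single nonzero entry, equal to $1$, in this block. The iteration on the original blocks is unchanged. Up to skew-symmetric parts, $F_0$ and $\mathcal P$ are the original sets bordered with zeros, so the singularity degree is unchanged as well. □

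## 6. Conclusions

For $\beta>0$ and $r,s>-1/2-\beta/4$, the primal iterates of the proximal ADM converge exactly when $S^n_+$ and the nonempty polyhedron $S_B$ have a closest pair. Neither a multiplier nor a feasible point is needed, and Theorem 5 of [1] is contained in the third assertion of Theorem 6. The parameter range cannot be enlarged.

Over instances of singularity degree $d$ and arbitrary order, the worst-case exponent of the last iterate is $1/(2^{d+2}-2)$ for every admissible choice of parameters. We have not determined the best exponent for a fixed order $n$, nor whether the logarithmic factor is necessary in the inconsistent case with $d=0$.
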